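\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ad}{\operatorname{ad}}

\title{Finite-memory Appointed-time Unknown Input Observers for Analytic Nonlinear Systems: Existence, Minimal Order and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An appointed-time observer passes the measurements through a finite-dimensional filter, and reads the exact state from present and delayed values of the filter state and the output. This paper determines which analytic, strongly accessible systems with unknown inputs have such an observer, and what its minimal order is. The filter may be any complete time-invariant smooth system that is analytic in the measurements. The readout is $C^1$ and exact near given reference trajectories. It also has finite memory: it forgets the initial state of the filter even when the measurements are perturbed. It is proved that an observer exists if and only if a Sylvester equation on a matrix Lie group has a nonsingular solution, and that the minimal order is the least dimension of such a group. The filter can be stable if and only if the system has a nonsingular model that is a cascade of stable linear systems with output injection and separated spectra. Two applications give explicit answers, with global observers in the positive cases. The scalar system $\ddot y=\phi(y,\dot y)+u$, with $\phi$ polynomial in $\dot y$, has an observer exactly when the degree is at most three, and a stable one exactly when it is at most two. A fully actuated frictionless mechanical system on $\R^m$ has a stable observer exactly when its inertia metric is flat, while for $m=2$ an observer always exists.
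\end{abstract}

\noindent\textbf{Keywords:} Appointed-time unknown input observer, minimal-order observer, nonlinear system, Lie group, velocity estimation

\section{Introduction}\label{s1}

The Luenberger observer \cite{luen} recovers the state of a system asymptotically. For linear systems, Engel and Kreisselmeier \cite{ek} showed that one delay makes the recovery exact: the state is a function of the values of two Luenberger observers at $t$ and $t-\tau$, whatever their initial states are. Such appointed-time observers need neither unbounded gains nor nonsmooth terms. This paper studies them for the nonlinear system
\begin{equation}\label{plant}
\dot x=f(x,u,w),\qquad y=h(x),
\end{equation}
with state $x\in\R^n$, known input $u\in\R^p$, unknown input $w\in\R^q$ and output $y\in\R^m$.

The linear theory is well developed. Unknown inputs were treated in \cite{raff}. Lv, Li and Duan \cite{lld} interpreted the pairwise structure of \cite{ek} as the solution of a system of linear equations, and lowered the order to $2(n-m)$ by means of two Sylvester equations. They also suggested carrying the method over to nonlinear systems.

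The nonlinear designs start from a special form of the model. The observers of \cite{menold,mazenc} apply to models that are linear up to output injection \cite{ki,kr}. Dead-beat and parameter-estimation-based observers are available for models that are affine in the unmeasured state \cite{kj,gpebo}; see \cite{fk,bt} for immersions into such models, and \cite{yfo} for the solvability of the parameter estimation approach. A linear filter serves a wide class of autonomous systems \cite{ke}, but with inputs the associated transformation depends in general on the whole input history \cite{ba}.

These works do not say whether a suitable nonlinear filter could serve every observable system, or could have a lower order. The closest converse result known to us is due to van Goor and Mahony \cite{vgm}. In the spirit of the Lie--Scheffers theorem, they show that a system with a synchronous lift has a finite-dimensional accessibility algebra. Their lift is driven by the input alone. An observer is also driven by $y$, and then the accessibility algebra of the plant need not be finite-dimensional.

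This paper gives necessary and sufficient conditions for analytic, strongly accessible plants, within the class of smooth finite-memory observers defined in Section \ref{s21}. No form and no bound on the order are imposed on the filter. We show that a Lie group can be extracted from any such observer, and that the plant must satisfy a Sylvester equation on this group. Conversely, each nonsingular solution gives an observer whose order is the dimension of the group (Theorem \ref{th1}). One consequence is that, for controllable linear plants, the order $2(n-m)$ of \cite{lld} is minimal among all nonlinear one-delay observers of the class. If the filter is stable, then the group is nilpotent and the plant has a cascade model with separated spectra (Theorem \ref{th2}). Thus the state-affine form and the spectral separation, which earlier designs assume, are necessary.

The readouts in these two theorems are local around reference trajectories. For second-order systems we decide the conditions explicitly and construct global observers (Theorems \ref{th3} and \ref{th4}). This yields exact observers for oscillators with cubic damping and for all analytic frictionless mechanical systems on $\R^2$, although these systems are in general not linearizable by output injection.

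Section \ref{s2} treats existence and minimal order, Section \ref{s3} treats stable observers, Section \ref{s4} contains the applications, and Section \ref{s5} concludes.

\emph{Notations:} Analytic means real analytic. For vector fields $[X,Y]=DY\,X-DX\,Y$, and $L_X$ is the derivative along $X$. For matrices $\ad_MN=[M,N]=MN-NM$. We write $d=(u,w)$, $v=(y,u)$ and $f_d=f(\cdot,d)$. For a family of vector fields $\{X_c\}$, $\mathcal I\{X_c\}$ is the smallest linear space that contains all $X_c-X_{c'}$ and is invariant under all $[X_c,\cdot\,]$. It is an ideal of the Lie algebra generated by the family.

\section{Minimal-order Appointed-time Observers for Nonlinear Systems}\label{s2}

\subsection{Problem Formulation}\label{s21}

\begin{assumption}\label{as1}
The maps $f$ and $h$ are analytic, and \eqref{plant} is strongly accessible \cite{sj}, i.e., $\mathcal I\{f_d\}$ spans $\R^n$ at every point.
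\end{assumption}

For a linear plant, this is controllability from $(u,w)$. Fix instants $0=t_0<t_1<\dots<t_k=\tau$, and put $\Delta_j=t_j-t_{j-1}$ and $I^\circ=[0,\tau]\setminus\{t_0,\dots,t_k\}$. We consider observers with $k$ delays,
\begin{equation}\label{obs}
\dot z=F(z,y,u),\qquad
\hat x(t)=H\big(z(t-\tau+t_j),\,y(t-\tau+t_j);\ j=0,\dots,k\big).
\end{equation}
The state $z$ lies in a manifold $\mathcal Z$, whose dimension $r$ is the \emph{order}. Throughout the paper a \emph{filter} $F$ is $C^\infty$, is analytic in $(y,u)$ for each $z$, and is complete, i.e., its solutions do not escape in either time direction. By time invariance it suffices to study $\hat x(\tau)$.

A \emph{signal} is a bounded piecewise continuous function on $[0,\tau]$. Signals converge if they are uniformly bounded, converge in $L^1$, and converge at each $t_j$. A \emph{trajectory} is a solution $(x,d)$ of \eqref{plant} on $[0,\tau]$ in which $d$ is a signal, and we write $x_j=x(t_j)$. Trajectories converge if $x(0)$ and $d$ do. A set of signals or of trajectories is \emph{open} if every sequence that converges to one of its members eventually lies in it.

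\begin{definition}\label{def1}
A $C^1$ map $H$, defined on an open set, is a \emph{readout} for $F$ along a trajectory $\pi$ if there are an open set $\mathcal T\ni\pi$ of trajectories, and an open set $\Omega$ of signals $v$ containing their measurements, such that:
\begin{itemize}
\item[(E)] \emph{Exactness.} $\hat x(\tau)=x(\tau)$ for every trajectory in $\mathcal T$ and every $z(0)\in\mathcal Z$.
\item[(F)] \emph{Finite memory.} For every $v\in\Omega$, $\hat x(\tau)$ is defined for all $z(0)\in\mathcal Z$ and does not depend on $z(0)$.
\end{itemize}
An \emph{appointed-time observer on} a set $\Pi$ of trajectories is a filter with a readout along each member of $\Pi$. It is \emph{global} if it has a readout for which $\mathcal T$ consists of all trajectories.
\end{definition}

Property (F) says that the initial transient ends at the appointed time also under small measurement noise. The observers of \cite{ek,raff,lld} have it, because they use a linear filter only through $z(t)-e^{M\tau}z(t-\tau)$.

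We call a nonempty $\Pi$ a \emph{reference set} if every sampled state $x_j$ of a member is the final state of some member. Examples are a single equilibrium, and the set of all windows of length $\tau$ of any family of motions defined on $\R$.

\subsection{The Nonlinear Sylvester Equation}

\begin{definition}\label{def2}
A \emph{Lie model} of \eqref{plant} consists of matrix Lie algebras $\fk\subset\fg$ with connected Lie groups $K\subset G$, a matrix $M$ with $[M,\fg]\subset\fg$ and $[M,\fk]\subset\fk$, and analytic maps $\Psi:\R^n\to G$, $A:\R^{m+p}\to M+\fg$ and $\Lambda:\R^{n+p+q}\to M+\fk$ such that
\begin{equation}\label{syl}
L_{f_d}\Psi(x)=A(h(x),u)\,\Psi(x)-\Psi(x)\,\Lambda(x,d).
\end{equation}
Its \emph{dimension} is $\dim\fg$.
\end{definition}

Along a trajectory, let $\Gamma_j$ and $S_j$ be the transition matrices of $A(v(t))$ and $\Lambda(x(t),d(t))$ from $t_{j-1}$ to $t_j$. By \eqref{syl},
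\begin{equation}\label{pair}
\Gamma_j=\Psi(x_j)S_j\Psi(x_{j-1})^{-1}.
\end{equation}
Define $T(x):\R^n\to\fg/\fk$ by $T(x)\xi=\Psi^{-1}d\Psi\,\xi \bmod\fk$, and let $R_j$ be the map induced on $\fg/\fk$ by $\beta\mapsto S_j\beta S_j^{-1}$. The model is \emph{nonsingular on} $\Pi$ if, along each member of $\Pi$, the linear equations
\begin{equation}\label{lin}
\begin{aligned}
T(x_j)\xi_j&=R_jT(x_{j-1})\xi_{j-1},&& j=1,\dots,k,\\
dh(x_j)\xi_j&=0,&& j=0,\dots,k,
\end{aligned}
\end{equation}
have only the zero solution $(\xi_0,\dots,\xi_k)$.

\begin{theorem}\label{th1}
Suppose that Assumption \ref{as1} holds and $\Pi$ is a reference set. System \eqref{plant} has an appointed-time observer on $\Pi$ if and only if it has a Lie model that is nonsingular on $\Pi$. The minimal order of such an observer equals the least dimension of such a model.
\end{theorem}

The proof occupies the next two subsections.

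\begin{corollary}\label{cor1}
Under the hypotheses of Theorem \ref{th1}, every appointed-time observer on $\Pi$ has order $r\ge(k+1)(n-m)/k$. If one exists, then $\operatorname{rank}(dh\,\partial_wf)=\operatorname{rank}\partial_wf$ at all sampled states.
\end{corollary}
\begin{proof}
System \eqref{lin} has $(k+1)n$ unknowns and at most $kr+(k+1)m$ equations. Nonsingularity also gives $\ker T\cap\ker dh=0$ at each $x_j$, while \eqref{syl} gives $T\partial_wf=0$.
\end{proof}

\begin{remark}
For the linear plant $\dot x=A_px+Bu+Ew$, $y=Cx$, let $G$ be a group of translations, let $\fk=0$, and take
\[
\Psi=\begin{bmatrix}I&Tx\\0&1\end{bmatrix},\quad
A=\begin{bmatrix}M_o&Ly+TBu\\0&0\end{bmatrix},\quad
\Lambda=M=\begin{bmatrix}M_o&0\\0&0\end{bmatrix}.
\]
Then \eqref{syl} reads $TA_p-M_oT=LC$, $TE=0$. For $k=1$, \eqref{lin} is the homogeneous form of the linear equations of \cite{lld}, with the filter errors eliminated. By Corollary \ref{cor1}, the order $2(n-m)$ attained there is minimal among all one-delay observers of Definition \ref{def1} when $(A_p,[B\ E])$ is controllable.
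\end{remark}

\begin{remark}
Nonsingularity is an observability condition. At an equilibrium, $R_j=e^{\bar\Lambda\Delta_j}$ with $\bar\Lambda$ induced by $\ad_\Lambda$. The condition then says that $T$ is injective on $\ker dh$ and $\bigcap_je^{-\bar\Lambda t_j}T\ker dh=0$. The latter holds for some choice of instants exactly when $T\ker dh$ contains no nonzero $\bar\Lambda$-invariant subspace.
\end{remark}

\subsection{Observer Design}

Let a nonsingular Lie model be given, and put $A_*=A(0,0)$. We use the filter
\begin{equation}\label{filt}
\dot Z=A(y,u)Z-ZA_*,\qquad Z\in G.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}, sufficiency]
The substitution $Z=e^{tA_*}\tilde Ze^{-tA_*}$ turns \eqref{filt} into $\dot{\tilde Z}=N(t)\tilde Z$ with $N(t)\in\fg$. Hence \eqref{filt} is a complete filter on $G$, of order $\dim\fg$. For every signal and every $Z(0)$,
\begin{equation}\label{gam}
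Z(t_j)\,e^{A_*\Delta_j}\,Z(t_{j-1})^{-1}=\Gamma_j .
\end{equation}
So any function of the matrices \eqref{gam} and the samples $y(t_j)$ has property (F).

The same substitution, with $M$ and $\fk$, shows that $\kappa_j=S_je^{-M\Delta_j}$ lies in the Lie group $K$ and depends continuously on the trajectory. By \eqref{pair}, the data $(y(t_j),\Gamma_j)$ are the value of the map
\[
\Theta:(x_0,\dots,x_k,\kappa_1,\dots,\kappa_k)\mapsto
\big(h(x_j),\ \Psi(x_j)\kappa_je^{M\Delta_j}\Psi(x_{j-1})^{-1}\big)_j .
\]
A vector $(\xi_j,\delta\kappa_j)_j$ in the kernel of $d\Theta$ satisfies $dh(x_j)\xi_j=0$ and
\[
(\Psi^{-1}d\Psi)(x_j)\xi_j+\delta\kappa_j\kappa_j^{-1}
=S_j\big((\Psi^{-1}d\Psi)(x_{j-1})\xi_{j-1}\big)S_j^{-1}.
\]
Modulo $\fk$ this is \eqref{lin}. Along a member of $\Pi$ we get $\xi_j=0$, and then $\delta\kappa_j=0$. Thus $\Theta$ is an immersion at that point and has a smooth local left inverse. The $x_k$-component of this inverse, evaluated at the samples $y(t_j)$ and the matrices \eqref{gam}, is a readout.
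\end{proof}

\subsection{Reconstruction of the Model from an Observer}

In this subsection Assumption \ref{as1} holds, and $F$ is a filter of order $r$ with readouts along the members of a nonempty set $\Pi$. This set need not be a reference set until the last step. We write $F_c=F(\cdot,c)$ for $c\in\R^{m+p}$. The first lemma will be used several times.

\begin{lemma}\label{needle}
Let $\mathcal S$ be an open set of signals $v$, or of trajectories with inputs $d$. Let $\partial_c$ be linear operators on a vector space $\mathcal V$, indexed by the values of $v$ (or $d$). For $\varsigma\in\mathcal S$ and $s\in I^\circ$, let $L^\varsigma_s:\mathcal V\to\R^n$ be linear. Suppose that, for each $V$, $L^\varsigma_sV$ is continuous in $(\varsigma,s)$, and that $\frac{d}{ds}L^\varsigma_sV=L^\varsigma_s\partial_cV$ on each open interval in $I^\circ$ where $v$ (or $d$) equals $c$. Then the common kernel of all $L^\varsigma_s$ is invariant under every $\partial_c$.
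\end{lemma}
\begin{proof}
Let $V$ be in the common kernel. Replace $v$ (or $d$) by $c$ on $(s-\epsilon,s+\epsilon)$. The result $\varsigma_\epsilon$ lies in $\mathcal S$ for small $\epsilon$, and differentiation at $s$ gives $L^{\varsigma_\epsilon}_s\partial_cV=0$. Let $\epsilon\to0$.
\end{proof}

Take a readout $H$, a signal $v\in\Omega$ and an initial state $z(0)$. With $\Phi_{t,s}$ the flow of the filter, define for $s\in I^\circ$ and a vector field $V$ on $\mathcal Z$
\[
\lambda(s)=\sum_{t_j>s}\frac{\partial H}{\partial z(t_j)}\,D\Phi_{t_j,s}(z(s)),
\qquad \lambda_s\langle V\rangle=\lambda(s)V(z(s)).
\]
Since $\dot\lambda=-\lambda\,\partial_zF$, we have
\begin{equation}\label{adj}
\tfrac{d}{ds}\lambda_s\langle V\rangle=\lambda_s\langle[F_{v(s)},V]\rangle .
\end{equation}
The next lemma shows that the readouts see only a finite-dimensional quotient of $\mathcal I\{F_c\}$. It is an infinitesimal analogue of the syntactic quotient of automata theory.

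\begin{lemma}\label{alg}
Fix $c_0$. There are a matrix Lie algebra $\fg$ with $\dim\fg\le r$, a matrix $M'$ with $[M',\fg]\subset\fg$, and an analytic map $A:\R^{m+p}\to M'+\fg$ with the following property. For each readout and each $v\in\Omega$, there are linear maps $\ell_s:\fg\to\R^n$, continuous in $(v,s)$, such that
\begin{equation}\label{ell}
\lambda_s\langle F_c-F_{c'}\rangle=\ell_s\big(A(c)-A(c')\big),\qquad
\tfrac{d}{ds}\ell_s(\alpha)=-\ell_s\big([A(v(s)),\alpha]\big).
\end{equation}
If $F_{c_0}$ has an equilibrium with Hurwitz Jacobian, then $\ad_{M'}$ is Hurwitz on $\fg$.
\end{lemma}
\begin{proof}
Put $\mathfrak F=\mathcal I\{F_c\}$. Let $s\in I^\circ$ be a continuity point of $v$, and replace $v$ by $c$ on $[s,s+\epsilon]$. The derivative of $\hat x(\tau)$ at $\epsilon=0$ is $\lambda_s\langle F_c-F_{v(s)}\rangle$. By (F) it does not depend on $z(0)$. Hence $\lambda_s\langle F_c-F_{c'}\rangle$ does not depend on $z(0)$, and by continuity this holds for all $s\in I^\circ$. Apply Lemma \ref{needle} and \eqref{adj} to the difference of the maps $\lambda_s\langle\cdot\rangle$ for two initial states. It follows that $\lambda_s\langle V\rangle$ is independent of $z(0)$ for every $V\in\mathfrak F$.

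Let $\mathfrak J\subset\mathfrak F$ be the common kernel of the maps $\lambda_s\langle\cdot\rangle$, over all readouts, all their signals and all $s$. By Lemma \ref{needle} it is invariant under every $[F_c,\cdot\,]$, so it is an ideal. Suppose that $V\in\mathfrak F$ vanishes at some point $\bar z$. Given $v$ and $s$, completeness allows us to choose $z(0)$ with $z(s)=\bar z$, and then $\lambda_s\langle V\rangle=0$. Therefore
\begin{equation}\label{key}
V\in\mathfrak F,\ \ V(\bar z)=0\quad\Longrightarrow\quad V\in\mathfrak J .
\end{equation}
In particular $\dim\mathfrak F/\mathfrak J\le r$.

Form the semidirect sum of $\mathfrak F/\mathfrak J$ with $\R$, acting by the derivation $[F_{c_0},\cdot\,]$. By Ado's theorem \cite{jac}, every finite-dimensional real Lie algebra has a faithful matrix representation. The negative of such a representation gives a linear map $\theta$ from $\mathfrak F$ onto a matrix Lie algebra $\fg$, with kernel $\mathfrak J$, and a matrix $M'$, such that
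\[
\theta[V,V']=-[\theta V,\theta V'],\qquad \theta[F_{c_0},V]=-[M',\theta V].
\]
Set $A(c)=M'+\theta(F_c-F_{c_0})$ and $\ell_s(\theta V)=\lambda_s\langle V\rangle$. Then \eqref{ell} follows from \eqref{adj}. By \eqref{key}, $\theta V=\bar\theta(V(\bar z))$ for a linear surjection $\bar\theta:\mathfrak F(\bar z)\to\fg$, so $A$ is analytic.

Finally, let $\bar z$ be an equilibrium of $F_{c_0}$ with Jacobian $J$. Then $[F_{c_0},V](\bar z)=-JV(\bar z)$. Hence $\mathfrak F(\bar z)$ is $J$-invariant and $\bar\theta J=\ad_{M'}\bar\theta$. Every eigenvalue of $\ad_{M'}$ on $\fg$ is thus an eigenvalue of $J$.
\end{proof}

We now bring in the plant. A pair $(\xi,\alpha)$, made of a vector field and a matrix function on $\R^n$, stands for the vector field $(\xi(x),\alpha(x)g)$ in the variables $x$ and an invertible matrix $g$. The bracket of pairs is
\begin{equation}\label{br}
[(\xi,\alpha),(\xi',\alpha')]=\big([\xi,\xi'],\ L_\xi\alpha'-L_{\xi'}\alpha-[\alpha,\alpha']\big).
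\end{equation}
Put $A_d(x)=A(h(x),u)$ and $e_d=(f_d,A_d)$. The pairs in $\mathcal I\{e_d\}$ have $\fg$-valued second components. Let $\mathcal D_x\subset\R^n\times\fg$ be the space of their values at $x$. The following argument is modelled on the reduction of a connection to its holonomy bundle \cite{kn}.

\begin{lemma}\label{hol}
The algebra $\fg$ and the map $A$ belong to a Lie model with $M\in M'+\fg$ and
\begin{equation}\label{D}
\mathcal D_x=\{(\xi,\alpha)\in\R^n\times\fg:\ \Psi^{-1}(\alpha\Psi-d\Psi\,\xi)\in\fk\}.
\end{equation}
\end{lemma}
\begin{proof}
We use the Hermann--Nagano theorem \cite{nag}: the orbits of a Lie algebra of analytic vector fields are immersed submanifolds whose tangent spaces are the values of the algebra. Apply it to $\mathcal I\{e_d\}$ on $\R^n\times G$, and let $\mathcal O$ be the orbit of $(0,I)$. By Assumption \ref{as1}, $\mathcal D_x$ projects onto $\R^n$, and $\R^n$ is a single orbit of $\mathcal I\{f_d\}$. Integral curves in $\R^n$ lift, because the equation for $g$ is linear. So $\mathcal O$ projects onto $\R^n$, and $\dim\mathcal D_x=\dim\mathcal O$ for all $x$. The orbits therefore form a regular foliation.

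Let $\varpi_x(\xi)$ be the element $\alpha$ of least Euclidean norm with $(\xi,\alpha)\in\mathcal D_x$. It is linear in $\xi$ and analytic in $x$. Define $\Psi(x)=g(1)$, where $g'(s)=\varpi_{sx}(x)g(s)$ and $g(0)=I$. Then $\Psi$ is analytic. Its graph lies in the leaf $\mathcal O$, and hence is tangent to it.

Let $\fk=\{\beta:(0,\beta)\in\mathcal D_0\}$. For $\beta\in\fg$, the vector field $(0,g\beta)$ commutes with all pairs. So it is tangent to $\mathcal O$ at one point if and only if it is tangent to $\mathcal O$ everywhere. It follows that $\fk$ is a subalgebra, and that the vertical tangent space of $\mathcal O$ at $(x,g)$ is $g\fk$. This proves \eqref{D}.

Change variables by $g=\Psi(x)\tilde g$. Then $\mathcal D_x$ becomes $\R^n\times\fk$, and $e_d$ becomes $(f_d,\Lambda_d)$ with
\[
\Lambda_d=\Psi^{-1}(A_d\Psi-L_{f_d}\Psi)\in M'+\fg .
\]
Locally, a section of $\mathcal D$ is a combination of members of $\mathcal I\{e_d\}$ with coefficients depending on $x$. Hence bracketing with $e_d$ maps sections to sections. By \eqref{br}, the sections $(\partial/\partial x^i,0)$ and $(0,\beta)$, $\beta\in\fk$, give $\partial\Lambda_d/\partial x^i\in\fk$ and $[\Lambda_d,\fk]\subset\fk$. Also $\Lambda_d-\Lambda_{d'}\in\fk$, because $e_d-e_{d'}$ is a section. With $M=\Lambda_0(0)$ we obtain $\Lambda_d(x)\in M+\fk$ and \eqref{syl}.
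\end{proof}

\begin{lemma}\label{inj}
Along each member of $\Pi$, every solution of \eqref{lin} for this model has $\xi_k=0$. In particular, $\ker T\cap\ker dh=0$ at the final state.
\end{lemma}
\begin{proof}
Fix $z(0)$ and a readout along the given member. Regard $\varepsilon=\hat x(\tau)-x(\tau)$ as a function of the samples $(x_j,z(t_j))$, and put
\[
E_j=\frac{\partial\varepsilon}{\partial x_j}=\frac{\partial H}{\partial y(t_j)}\,dh(x_j)-\delta_{jk}I .
\]
For a trajectory in $\mathcal T$, let $(\mu(s),\lambda(s))$ be the derivative of $\varepsilon$ with respect to $(x(s),z(s))$, with $d$ and the earlier samples held fixed. Since $z$ does not act on $x$, $\lambda$ is the same as before. The adjoint equation of the plant and filter together gives
\begin{equation}\label{mu}
\dot\mu=-\mu\,\partial_xf-\lambda\,\partial_yF\,dh,\qquad
\mu(t_j^-)=\mu(t_j^+)+E_j,\qquad \mu(\tau^+)=0 .
\end{equation}
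By (E), $\varepsilon$ does not depend on $x(0)$, so $\mu(0^-)=0$.

For a pair with $\fg$-valued $\alpha$, define $L_s(\xi,\alpha)=\mu(s)\xi(x(s))+\ell_s(\alpha(x(s)))$. Differentiating the first identity of \eqref{ell} in $c$ gives $\lambda\,\partial_yF\,dh\,\xi=\ell_s(L_\xi A_d)$. Then \eqref{ell}, \eqref{br} and \eqref{mu} yield
\[
\tfrac{d}{ds}L_s(\xi,\alpha)=\mu[f_d,\xi]+\ell_s\big(L_{f_d}\alpha-L_\xi A_d-[A_d,\alpha]\big)=L_s[e_{d},(\xi,\alpha)],\qquad d=d(s).
\]
Replacing the input by a constant on $[s,s+\epsilon]$ leaves $\varepsilon=0$. As in Lemma \ref{alg}, this gives $L_s(e_d-e_{d'})=0$ for all $d,d'$. By Lemma \ref{needle}, $L_s$ vanishes on $\mathcal I\{e_d\}$.

Put $\tilde\ell_s(\beta)=\ell_s(\Psi\beta\Psi^{-1})$, with $\Psi$ evaluated at $x(s)$. By \eqref{D}, $\tilde\ell_s$ vanishes on $\fk$, and $\mu(s)=-\tilde\ell_sT(x(s))$. If $\dot\beta=[\Lambda,\beta]$, then $\alpha=\Psi\beta\Psi^{-1}$ satisfies $\dot\alpha=[A,\alpha]$ by \eqref{syl}. So $\tilde\ell_s(\beta(s))$ is constant on each $(t_{j-1},t_j)$ by \eqref{ell}. For a solution of \eqref{lin} this means
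\[
\mu(t_j^-)\xi_j=\mu(t_{j-1}^+)\xi_{j-1}.
\]
Moreover $E_j\xi_j=0$ for $j<k$, and $E_k\xi_k=-\xi_k$. Hence
\[
-\xi_k=\mu(t_k^-)\xi_k=\mu(t_{k-1}^-)\xi_{k-1}=\dots=\mu(0^-)\xi_0=0 .
\]
The last assertion is the case $\xi_0=\dots=\xi_{k-1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}, necessity]
From an observer of order $r$, Lemmas \ref{alg} and \ref{hol} give a Lie model of dimension at most $r$. A solution of \eqref{lin} has $\xi_k=0$ by Lemma \ref{inj}. Since the $R_j$ are invertible, $T(x_j)\xi_j=0$ for all $j$. Each $x_j$ is the final state of a member of $\Pi$, so Lemma \ref{inj} gives $\xi_j=0$. The model is therefore nonsingular. Together with the design \eqref{filt}, this also proves the formula for the minimal order.
\end{proof}

\section{Stable Appointed-time Observers}\label{s3}

The filters of \cite{ek,lld} are stable, which \eqref{filt} need not be. We call a filter \emph{stable} if, for at least one constant signal, it has an equilibrium with Hurwitz Jacobian. We call a Lie model \emph{stable} if $\ad_M$ is Hurwitz on $\fg$.

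A \emph{cascade model} is an analytic map $\psi=(1,\sigma_1,\dots,\sigma_l)$ on $\R^n$, with vector blocks $\sigma_i$, such that along \eqref{plant}
\begin{equation}\label{cas}
\dot\sigma_i=M_i\sigma_i+\sum_{1\le j<i}N_{ij}(y,u)\sigma_j+b_i(y,u).
\end{equation}
Here $N_{ij}$ and $b_i$ are analytic, and the constant matrices $M_i$ have separated spectra:
\begin{equation}\label{sep}
\operatorname{Re}\operatorname{spec}M_l<\dots<\operatorname{Re}\operatorname{spec}M_1<0 .
\end{equation}
Write \eqref{cas} as $\dot\psi=\bar A(y,u)\psi$, and let $\bar\Gamma_j$ be the transition matrices of $\bar A$. The model is \emph{nonsingular on} $\Pi$ if, along each member, the equations
\begin{equation}\label{lin2}
d\psi(x_j)\xi_j=\bar\Gamma_j\,d\psi(x_{j-1})\xi_{j-1}\ \ (1\le j\le k),\qquad dh(x_j)\xi_j=0\ \ (0\le j\le k)
\end{equation}
have only the zero solution.

\begin{theorem}\label{th2}
Suppose that Assumption \ref{as1} holds and $\Pi$ is a reference set. The following statements are equivalent:
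\begin{itemize}
\item[$1^\circ$] There is an appointed-time observer on $\Pi$ with a stable filter.
\item[$2^\circ$] There is a stable Lie model that is nonsingular on $\Pi$.
\item[$3^\circ$] There is a cascade model that is nonsingular on $\Pi$.
\end{itemize}
The minimal order in $1^\circ$ equals the least dimension in $2^\circ$.
\end{theorem}

The proof needs one algebraic lemma. Its use of graded polynomials resembles the realization theory of finite Volterra series \cite{crouch}.

\begin{lemma}\label{nil}
Let $\fg$ be a matrix Lie algebra with $[M,\fg]\subset\fg$ and $\ad_M$ Hurwitz on $\fg$. Then $\ad_{M+\alpha}$ is Hurwitz on $\fg$ for every $\alpha\in\fg$. If $\fk$ is an $\ad_M$-invariant subalgebra, there is an analytic vector function $P$ on $G$, with first entry $1$, such that:
\begin{itemize}
\item[(a)] $P(g\kappa)=P(g)$ for $\kappa\in K$, and $\ker dP(g)=g\fk$;
\item[(b)] $dP(g)\big((M+\alpha)g-gM\big)=(\bar M+\rho(\alpha))P(g)$ for $\alpha\in\fg$, where $\bar M=\operatorname{diag}(0,M_1,\dots,M_l)$ satisfies \eqref{sep}, and $\rho(\alpha)$ is strictly block lower triangular and linear in $\alpha$.
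\end{itemize}
\end{lemma}
\begin{proof}
Let $\fg_a$ be the spectral subspace of $\ad_M$ for the eigenvalues with real part $-a$. Then $\fg=\bigoplus_{a>0}\fg_a$ and $[\fg_a,\fg_b]\subset\fg_{a+b}$. So $\ad_{M+\alpha}$ is block triangular with the same diagonal blocks as $\ad_M$, which proves the first claim.

Likewise, $\fg$ is strictly block triangular with respect to the spectral subspaces of $M$. Hence $G$ is unipotent, and $\exp:\fg\to G$ is a polynomial map with polynomial inverse. By the theory of Malcev bases \cite[Sections 1.1--1.2]{cg}, there are $\alpha_1,\dots,\alpha_\nu\in\fg$, $\nu=\dim\fg/\fk$, such that
\[
\R^\nu\times K\to G,\qquad (\eta,\kappa)\mapsto e^{\eta_1\alpha_1}\cdots e^{\eta_\nu\alpha_\nu}\kappa,
\]
is a polynomial diffeomorphism with polynomial inverse. Thus the $\eta_i$ belong to the space $\mathcal P$ of polynomials on $G$ that are constant on the cosets $gK$, and their differentials have the common kernel $g\fk$.

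The polynomial vector fields $Y(g)=Mg-gM$ and $X_\alpha(g)=\alpha g$ act on $\mathcal P$, because their flows map cosets to cosets. In exponential coordinates $Y$ is the Hurwitz linear field $\ad_M$. Therefore $\mathcal P=\bigoplus_{b\ge0}\mathcal P_b$, where the eigenvalues of $L_Y$ on $\mathcal P_b$ have real part $-b$. The space $\mathcal P_0$ consists of the constants, and $\bigoplus_{b\le\bar b}\mathcal P_b$ is finite-dimensional for every $\bar b$. From $[Y,X_\alpha]=-X_{[M,\alpha]}$ we get $L_{X_\alpha}\mathcal P_b\subset\mathcal P_{b-a}$ for $\alpha\in\fg_a$. Choose $\bar b$ so that $\bigoplus_{b\le\bar b}\mathcal P_b$ contains all $\eta_i$, and let $P$ list bases of these $\mathcal P_b$ in order of increasing $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
$1^\circ\Leftrightarrow2^\circ$. For a stable filter, the model constructed in Section \ref{s2} is stable by Lemma \ref{alg} and the first claim of Lemma \ref{nil}. Conversely, for the zero signal the filter \eqref{filt} has the equilibrium $I$, with Jacobian $\ad_{A_*}$. For a stable model this is Hurwitz by Lemma \ref{nil}. The statement on the order follows as in Theorem \ref{th1}.

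$2^\circ\Rightarrow3^\circ$. Put $\psi=P\circ\Psi$. Equation \eqref{syl} reads $\dot\Psi=(A\Psi-\Psi M)-\Psi(\Lambda-M)$, and $dP$ annihilates the last term. So $\psi$ is a cascade model with $\bar A=\bar M+\rho(A-M)$. Define $\iota_x(\beta)=dP(\Psi(x))\,\Psi(x)\beta$. By (a), $\iota_x$ is an injective map on $\fg/\fk$, and
\begin{equation}\label{dpsi}
d\psi(x)=\iota_xT(x).
\end{equation}
Integration of (b) gives $\bar\Gamma_jP(g)=P(\Gamma_jge^{-M\Delta_j})$. Take $g=\Psi(x_{j-1})e^{\epsilon\beta}$. By \eqref{pair} and $S_je^{-M\Delta_j}\in K$, the right side equals $P\big(\Psi(x_j)\exp(\epsilon S_j\beta S_j^{-1})\big)$. Differentiation at $\epsilon=0$ gives $\bar\Gamma_j\iota_{x_{j-1}}=\iota_{x_j}R_j$. Hence \eqref{lin2} is equivalent to \eqref{lin}.

$3^\circ\Rightarrow1^\circ$. Use $\dot Z=\bar A(y,u)Z-Z\bar A(0,0)$ on the block lower triangular matrices with identity diagonal blocks. With $M_0=0$, the block $Z_{ij}$, $i>j$, obeys $\dot Z_{ij}=M_iZ_{ij}-Z_{ij}M_j$ plus terms in blocks closer to the diagonal. By \eqref{sep} this filter is stable, and it supplies $\bar\Gamma_j$ as in \eqref{gam}. The true samples solve
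\[
\psi(x_j)-\bar\Gamma_j\psi(x_{j-1})=0,\qquad h(x_j)-y(t_j)=0 .
\]
Along a member of $\Pi$, the Jacobian of these equations in $(x_0,\dots,x_k)$ is injective by nonsingularity. Multiply the equations by a left inverse of this Jacobian. The implicit function theorem then gives a readout.
\end{proof}

\begin{remark}\label{one}
The last filter is a cascade of Hurwitz linear systems, so its state is bounded whenever the measurements are. Thus our weak notion of stability leads to the same class of plants as one that also demands bounded states. We also record a fact for later use. If a stable filter has a readout along just one trajectory, then Lemma \ref{inj} and \eqref{dpsi} give a cascade model with $\ker d\psi\cap\ker dh=0$ at the final state. By analyticity, this holds on an open dense set.
\end{remark}

\section{Applications to Velocity Estimation}\label{s4}

In this section $x=(y,\omega)$ with $\omega=\dot y$, and there is no unknown input. The systems are analytic and fully actuated, so Assumption \ref{as1} holds. We say that a system \emph{has an observer} if some filter has a readout along some trajectory, with any number of delays. The negative results below therefore exclude even local observers, while the positive results provide global ones. The following lemma is a homogeneous version of the usual Gramian reconstruction.

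\begin{lemma}\label{gram}
Let $\psi(x)\ne0$, $A(y,u)$, $C(y)$ and the scalar $\gamma(x,u)$ be analytic, with $\dot\psi=A\psi+\gamma\psi$ and $C\psi=0$ along the plant. Let $x=\varrho(y,\psi(x))$, where $\varrho$ is smooth on an open set and depends only on the line spanned by its second argument. Suppose that, along every trajectory, the solutions of $\dot\eta=A\eta$ with $C\eta\equiv0$ form a one-dimensional space. Then there is a global observer with one delay.
\end{lemma}
\begin{proof}
Use $\dot Z=AZ$ and $\dot Q=Z^TC^TCZ$, with $Z$ invertible and $Q$ symmetric. Let $\Gamma(s,t)$ be the transition matrix of $A$. For every signal,
\[
W=Z(\tau)^{-T}\big(Q(\tau)-Q(0)\big)Z(\tau)^{-1}=\int_0^\tau\Gamma(s,\tau)^TC^TC\,\Gamma(s,\tau)\,ds
\]
is independent of the initial state. Along a trajectory, $\eta=e^{-\int\gamma}\psi$ is a solution with $C\eta\equiv0$, so $\ker W$ is the line through $\psi(x(\tau))$. The smallest eigenvalue of $W$ is thus simple, and its eigenline is a smooth function of $W$ wherever this is the case. Apply $\varrho(y(\tau),\cdot)$ to that line.
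\end{proof}

\subsection{Oscillators with Nonlinear Damping}

\begin{theorem}\label{th3}
Consider the scalar system $\ddot y=\phi(y,\dot y)+u$, with $\phi$ analytic on $\R^2$.
\begin{itemize}
\item[$1^\circ$] It has an observer with a stable filter if and only if $\phi$ is a polynomial in $\dot y$ of degree at most $2$.
\item[$2^\circ$] If $\phi$ is a polynomial in $\dot y$, it has an observer if and only if the degree is at most $3$.
\end{itemize}
In both cases the observer can be taken global, with one delay, for any $\tau>0$. In $1^\circ$ it can be taken of order $2$.
\end{theorem}
\begin{proof}
When $\phi$ is a polynomial we write $\phi=\sum_i\phi_i(y)\omega^i$.

\emph{Necessity in $1^\circ$.} By Remark \ref{one}, some block of a cascade model depends on $\omega$. The first such block satisfies $\dot\sigma_i=M_i\sigma_i+b(y,u)$ for some $b$. Comparing $u=1$ with $u=0$ gives $\sigma_i=a(y)\omega+c(y)$, with $a\not\equiv0$. For $u=0$,
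\[
a\phi=M_i(a\omega+c)+b(y,0)-a'\omega^2-c'\omega .
\]
So $\partial_\omega^3\phi=0$ on an open set, and hence everywhere.

\emph{Sufficiency in $1^\circ$.} We use an output transformation as in \cite{kr}. Let $\vartheta'=\exp(-\int\phi_2\,dy)$ and $c'=\vartheta'\phi_1$, and take $\lambda_2<\lambda_1<0$. The functions $\sigma_i=\vartheta'\omega-c+\lambda_i\vartheta$ satisfy
\[
\dot\sigma_i=\lambda_i\sigma_i+b_i,\qquad b_i=\vartheta'(\phi_0+u)+\lambda_ic-\lambda_i^2\vartheta .
\]
With $\dot z_i=\lambda_iz_i+b_i$ we have $z_i(\tau)-e^{\lambda_i\tau}z_i(0)=\sigma_i(\tau)-e^{\lambda_i\tau}\sigma_i(0)$. These are two linear equations for the values of $\vartheta'\omega$ at $0$ and $\tau$. They have a unique solution, since $e^{\lambda_1\tau}\ne e^{\lambda_2\tau}$.

\emph{Necessity in $2^\circ$.} Take the model of Lemma \ref{hol}, and put $\fk_x=\Psi(x)\fk\Psi(x)^{-1}$. There are two cases.

First suppose that $\fk_x$ does not depend on $\omega$. Let $e=e_1-e_0=(\partial_\omega,\hat A(y))$, where $\hat A=A(\cdot,1)-A(\cdot,0)$. By \eqref{D} and Lemma \ref{inj}, $\hat A(y)\notin\fk_x$ for $y$ in some interval. By \eqref{br},
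\[
[e,[e,e_0]]=\big(\phi_{\omega\omega}\partial_\omega,\ \alpha(y)+\omega\beta(y)\big)
\]
for some $\alpha,\beta$. This pair and $e$ are sections of $\mathcal D$, so $\alpha+\omega\beta-\phi_{\omega\omega}\hat A\in\fk_x$. For fixed $y$ in the interval, apply a linear functional that vanishes on $\fk_x$ and equals $1$ on $\hat A(y)$. This shows that $\phi_{\omega\omega}$ is affine in $\omega$, so the degree is at most $3$.

Now suppose that $\fk_x$ depends on $\omega$. Let $\psi(x)$ be the exterior product of the matrices $\Psi\beta_i\Psi^{-1}$, where the $\beta_i$ form a basis of $\fk$, written as a column vector. By \eqref{syl}, $\dot\psi=B(y,u)\psi+\gamma\psi$, where $B$ is induced by $\ad_A$ and $\gamma=-\operatorname{tr}(\ad_\Lambda|_\fk)$. With the notation $a\wedge b=ab^T-ba^T$, the case $u=0$ gives
\begin{equation}\label{wedge}
\phi\;\psi\wedge\psi_\omega=\psi\wedge\big(B(y,0)\psi-\omega\psi_y\big),\qquad \psi\wedge\psi_\omega\not\equiv0 .
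\end{equation}
This is unchanged if $\psi$ is multiplied by a nonvanishing scalar function. Comparing $u=1$ with $u=0$ shows that, after such a multiplication, $\psi=e^{\omega\hat B(y)}\psi(y,0)$ with $\hat B=B(\cdot,1)-B(\cdot,0)$. On a suitable interval of $y$ we therefore have
\[
\psi=\sum_ie^{\lambda_i(y)\omega}P_i(y,\omega).
\]
Here the $\lambda_i$ are distinct analytic eigenvalues of $\hat B$, and the $P_i$ are nonzero polynomials in $\omega$, with analytic coefficients and constant degrees $n_i$. The coefficients of $P_i$ are nonzero multiples of the vectors of a Jordan chain, the leading one being an eigenvector. Fix $y$ in this interval such that $\psi\wedge\psi_\omega\not\equiv0$ and the leading coefficient of $\phi$ is nonzero.

If there are several exponents, let $\lambda_1,\lambda_2$ be the two largest in the lexicographic order of real and imaginary parts. Only this pair contributes to the coefficient of $e^{(\lambda_1+\lambda_2)\omega}$ in \eqref{wedge}. On the left, its leading term comes from $\phi\,(\lambda_2-\lambda_1)P_1\wedge P_2$ and has degree $\deg\phi+n_1+n_2$. On the right, the degree is at most $n_1+n_2+2$. So $\deg\phi\le2$.

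If there is one exponent, we remove the exponential factor. Then $\psi=\sum_{j\le n_1}c_j\omega^j$, with $n_1\ge1$ and linearly independent $c_j$. The leading term of $\psi\wedge\psi_\omega$ is $c_{n_1-1}\wedge c_{n_1}\,\omega^{2n_1-2}$. The right side of \eqref{wedge} has degree at most $2n_1+1$. So $\deg\phi\le3$.

\emph{Sufficiency in $2^\circ$.} Put $\chi=(1,\omega)^T$, $\gamma=\phi_2\omega+\phi_3\omega^2$ and
\[
N(y)=\begin{bmatrix}-\phi_2&-\phi_3\\0&0\end{bmatrix},\qquad
B(y,u)=\begin{bmatrix}0&0\\ \phi_0+u&\phi_1\end{bmatrix}.
\]
Then $\dot\chi=(\omega N+B+\gamma I)\chi$. Let $U(y)$ solve $U'=NU$, $U(0)=I$, with rows $U_1,U_2$. Let the row $V(y)$ satisfy $V'=U_1$, and put $\tilde B=U^{-1}BU$. Define $\psi_a=U^{-1}\chi$ and $\psi_b=V\psi_a$. Since $U_1\psi_a=1$ and $U_2\psi_a=\omega$, the vector $\psi=(\psi_a,\psi_b)$ satisfies
\[
\dot\psi=\begin{bmatrix}\tilde B&0\\U_2+V\tilde B&0\end{bmatrix}\psi+\gamma\psi,\qquad
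\begin{bmatrix}-V&1\end{bmatrix}\psi=0,\qquad \omega=\frac{U_2\psi_a}{U_1\psi_a}.
\]
Let $\eta=(\eta_a,\eta_b)$ solve the corresponding linear equation with $\eta_b\equiv V\eta_a$. Differentiating this constraint gives $U_2\eta_a=\omega U_1\eta_a$, so $\eta$ is parallel to $\psi$. Lemma \ref{gram} applies.
\end{proof}

\begin{example}
For the forced Rayleigh oscillator $\ddot y=-y+\dot y-\dot y^3+u$, the construction gives
\[
\psi=\big(1-y\omega,\ \omega,\ y-y^2\omega/2\big)^T,\qquad \gamma=-\omega^2,\qquad C=\begin{bmatrix}-y&-y^2/2&1\end{bmatrix},
\]
\[
A=\begin{bmatrix}-y\\1\\-y^2/2\end{bmatrix}\begin{bmatrix}u-y&\ 1+y(u-y)&\ 0\end{bmatrix}
+\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix}.
\]
If $\eta$ spans $\ker W$, then $\dot y=\eta_2/(\eta_1+y\eta_2)$, for every input. No observer of Definition \ref{def1} with a stable filter exists for this system. If $\dot y^3$ is replaced by $\dot y^5$, then no observer of Definition \ref{def1} exists at all.
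\end{example}

A strong obstruction remains even when finite memory is not required.

\begin{proposition}\label{noF}
For the system of Theorem \ref{th3}, suppose that a filter and a $C^1$ map $H$ satisfy (E) on a nonempty open set of trajectories. Then $\phi(y,\cdot)$ is an exponential polynomial for all $y$ in some interval. In particular, this is impossible for $\phi=-\tanh\dot y$.
\end{proposition}
\begin{proof}
Let $X_u$ be the vector field of the plant and filter together, and put $X=X_1-X_0$. By (E) and Lemma \ref{needle}, the covectors $(\mu,\lambda)$ from the proof of Lemma \ref{inj} annihilate $\mathcal I\{X_u\}$. For $j\ge2$, bracketing $X_0$ with $X$ a total of $j$ times gives $\partial_\omega^j\phi\,\partial_\omega+V_j(z,y)+\omega W_j(z,y)$, with $V_j,W_j$ tangent to $\mathcal Z$. The final states of the trajectories cover an open rectangle. For each state in it, choose such a trajectory, and choose $z(0)$ so that $z(\tau)$ is a fixed point $\bar z$. At $s=\tau^-$, \eqref{mu} gives
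\[
\partial_\omega^j\phi(y,\omega)=\bar\lambda(y,\omega)\big(V_j(\bar z,y)+\omega W_j(\bar z,y)\big),
\]
where the row $\bar\lambda$ does not depend on $j$. For fixed $y$, these derivatives thus span a space of dimension at most $2r$. Hence $\phi(y,\cdot)$ solves a linear differential equation with constant coefficients.
\end{proof}

\subsection{Mechanical Systems}

Consider the Euler--Lagrange system with measured position $y\in\R^m$, kinetic energy $\frac12\dot y^T\mathcal M(y)\dot y$, potential $\mathcal U(y)$ and generalized force $u\in\R^m$. Both $\mathcal M>0$ and $\mathcal U$ are analytic.

\begin{theorem}\label{th4}
For this system the following statements hold.
\begin{itemize}
\item[$1^\circ$] It has an observer with a stable filter if and only if the metric $\mathcal M$ has zero curvature.
\item[$2^\circ$] It has an observer if $\mathcal M=c^{-1}D\vartheta^TD\vartheta$ for analytic maps $\vartheta:\R^m\to\R^m$ and $c>0$. This is always the case when $m=2$.
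\end{itemize}
In both cases the observer can be taken global, with one delay, for any $\tau>0$. In $1^\circ$ it can be taken of order $2m$.
\end{theorem}
\begin{proof}
$1^\circ$. A flat metric on $\R^m$ has a global parallel orthonormal coframe, which is exact. So $\mathcal M=D\vartheta^TD\vartheta$ for an analytic $\vartheta$, and $\ddot\vartheta$ is a function of $(y,u)$. The design in Theorem \ref{th3}, $1^\circ$, applies with $\sigma_i=\dot\vartheta+\lambda_i\vartheta$.

Conversely, take the cascade model of Remark \ref{one}. Choose a connected open subset of $\R^m$ on which the space of parallel vector fields has the largest possible dimension $\nu$. If $\nu=m$, the curvature vanishes on this set, and hence everywhere. Suppose that $\nu<m$. By the local de Rham decomposition \cite{kn}, on a smaller set there are coordinates $(y^a,y^b)$, $y^a\in\R^\nu$, in which the metric is the product of $|dy^a|^2$ and a metric in $y^b$. Put $a=\dot y^a$ and $b=\dot y^b$. We use the covariant acceleration $\tilde u=\mathcal M^{-1}(u-\nabla\mathcal U)$ as the input.

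Over this set some block of the model depends on $b$. The first such block satisfies
\[
\dot\sigma_i=M_i\sigma_i+\varphi(y,a,\tilde u)
\]
for some $\varphi$. The coefficient of $\tilde u$ on the left is $\partial\sigma_i/\partial\dot y$, which is therefore independent of $b$. So $\sigma_i=X(y)b+\varphi_0(y,a)$, with $X\not\equiv0$. Fix $y^a$ with $X(y^a,\cdot)\not\equiv0$, and set $a=0$ and $\tilde u=0$. The rows of $X$ are one-forms on the second factor, and
\[
(\nabla X)(b,b)+d\varphi_0\,b=M_iXb+\text{terms independent of }b,
\]
with derivatives taken in $y^b$. The quadratic terms show that the covariant derivative of each row is skew. The linear terms give $X=M_i^{-1}d\varphi_0$, so it is also symmetric. Thus the rows of $X$ are parallel. A nonzero row gives a $(\nu+1)$-th parallel field on the product, which is a contradiction.

$2^\circ$. For $m=2$, the uniformization theorem gives a conformal diffeomorphism $\vartheta$ from $(\R^2,\mathcal M)$ onto the plane or the disc. It is analytic, because its components are harmonic for an analytic metric.

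For general $m$, put $\zeta=\dot\vartheta/c$, $\mathcal E=c|\zeta|^2/2$ and $\delta=\vartheta^T\zeta$. These are the momentum, the kinetic energy and the virial. The vectors $\hat u=D\vartheta^{-T}(u-\nabla\mathcal U)$ and $\kappa=D\vartheta^{-T}\nabla\log c$ are functions of $(y,u)$. By Hamilton's equations, $\psi=(1,\vartheta,\zeta,\delta,\mathcal E)$ solves the linear system
\[
\begin{gathered}
\dot\eta_0=0,\qquad \dot\eta_\vartheta=c\,\eta_\zeta,\qquad \dot\eta_\zeta=\hat u\,\eta_0-\kappa\,\eta_{\mathcal E},\\
\dot\eta_\delta=\vartheta^T\hat u\,\eta_0+(2-\vartheta^T\kappa)\,\eta_{\mathcal E},\qquad
\dot\eta_{\mathcal E}=c\,\hat u^T\eta_\zeta,
\end{gathered}
\]
with the constraints $\eta_\vartheta=\vartheta(y)\eta_0$ and $\eta_\delta=\vartheta(y)^T\eta_\zeta$. Consider a constrained solution with $\eta_0=0$. We obtain in turn $\eta_\vartheta=0$, $\eta_\zeta=0$, $\eta_\delta=0$, $\kappa\eta_{\mathcal E}=0$ and $2\eta_{\mathcal E}=0$. So the constrained solutions form a line. Lemma \ref{gram} applies with $\gamma=0$ and $\dot y=c\,D\vartheta^{-1}\eta_\zeta/\eta_0$.
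\end{proof}

\begin{remark}
Zero curvature is the classical condition for removing the Coriolis terms by a change of position coordinates \cite{spong}; see \cite{mv} for related transformations. Statement $1^\circ$ shows that neither additional states nor additional delays relax this condition for stable observers. Asymptotic velocity observers, in contrast, exist for general inertia matrices \cite{aov}. Although the filter in $2^\circ$ is not stable, it can be implemented by two copies that are reset every $2\tau$, with an offset of $\tau$. Their states are then bounded for bounded measurements. This hybrid implementation lies outside the class \eqref{obs}.
\end{remark}

\section{Conclusion}\label{s5}

For analytic, strongly accessible systems with unknown inputs, every smooth finite-memory appointed-time observer can be replaced, near the reference trajectories and without raising its order, by the observer \eqref{filt} on a Lie group. Existence and minimal order are governed by the Sylvester equation \eqref{syl}, and stable observers correspond to the cascades \eqref{cas}. The general criterion is the solvability of a partial differential equation rather than a finite test. We have decided it for scalar oscillators with polynomial damping and, in the stable case, for fully actuated frictionless mechanical systems. It remains open which metrics in three or more dimensions admit an observer when stability is not required. Nonsmooth, time-varying and hybrid filters, and filters with internal delays, are not covered.

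\end{document}
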